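# Spatially Coupled Quantum Turbo Codes with Fixed Component Encoders Achieve the Hashing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that spatially coupled quantum turbo codes achieve the hashing bound of every memoryless qubit Pauli channel under turbo decoding, with vanishing block error probability, unbounded minimum distance and no preshared entanglement. The inner encoder is a quantum version of the recursive $5/7$ encoder. The outer encoder is a block encoder that depends only on a lower bound $\delta>0$ on the noise entropy for which the code is designed. Neither depends on the gap to the hashing bound, so $n$ qubits are encoded by $O_\delta(n)$ gates in logarithmic depth however small the gap is. The decoder uses $O(\log\log n)$ iterations. This constant and the coupling memory do depend on the gap. The same ensembles achieve the coherent information, at the maximally mixed input, of every memoryless channel with a qubit input. For non-Pauli channels we do not give an efficient decoder.

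## I. Introduction

Spatial coupling raises the belief propagation threshold of low-density parity-check (LDPC) codes to the threshold of optimal decoding [1]. Moloudi, Lentmaier and Graell i Amat carried this threshold saturation over to turbo-like codes [2]. For identical component encoders on the binary erasure channel, they showed that the coupled threshold reaches the potential threshold of [3]. Components can therefore be chosen for their distance properties, even if they make the uncoupled decoder converge poorly.

For quantum turbo codes the conflict between distance and convergence is much sharper. An unbounded minimum distance calls for a recursive inner encoder, while iterative decoding needs a non-catastrophic one in order to start. Poulin, Tillich and Ollivier proved that every recursive convolutional encoder on qubits is catastrophic [4], [5]. Preshared entanglement removes this obstruction [6]. Without it, Abbara and Tillich obtained unbounded distance and, in simulations, error reduction [7]. We know of no proof that an unassisted quantum turbo code has vanishing block error probability under iterative decoding at any positive noise level.

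Other code families have been studied against the hashing bound [8]. Coupled quantum LDPC codes come close to it in simulations [9], and a coupled construction reaches it on the erasure channel in density evolution (DE) with an ideal seed [10]. Polar codes achieve it with $O(n\log n)$ gates [11]. Quantum LDPC codes achieve it with stabilizer weights that depend on the gap [12], with linear-time decoding in the erasure case [13]. The codes of [14], [15] have linear-size encoders and linear distance, but have not been shown to reach the hashing bound. Classically, linear-size hashing gives small encoders with no accompanying efficient decoder [16].

In this paper we show that spatially coupled quantum turbo codes (SC-QTCs) overcome the obstruction of [4] with no loss in rate. For each $\delta>0$ we fix one pair of component encoders. For every $h\in[\delta,1)$ and $R<1-h$, this pair gives codes of rate at least $R$ that turbo decoding corrects on every Pauli channel of entropy at most $h$. The same ensembles are reliable on every qubit-input channel whose coherent information at the maximally mixed input is at least $1-h$. Theorem 2 gives the precise statement. All gates are assumed noiseless.

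The proof makes use of the catastrophic behavior. It forces DE to have a fixed point with no information at all, whose potential is the gap to the hashing bound. A fixed point of this kind also lets classical coupled MacKay–Neal codes achieve capacity at fixed degrees [17], [18]. We use the potential function of [2], [3], with channels as its arguments as in [19], and a summation by parts related to [20]. Our version needs no smoothness and allows quantum outputs. Since a quantum code has no perfectly known boundary symbols, we protect the boundary with a separate code, an idea used in [9]. The step from symbol errors to block errors uses doubly exponential convergence, as in [21].

## II. Compact Graph Representation

### A. Labels and Channels

Let $V=\mathbb F_2^2$. A *label* $x\in V^n$ specifies a Pauli operator $P_x$ up to a phase. The two bits of each symbol are its $X$ and $Z$ components, and the weight of $x$ is its number of nonzero symbols. The symplectic form $[x,y]$ is $0$ if $P_x$ and $P_y$ commute and $1$ otherwise. A Clifford circuit acts on labels by a linear bijection that preserves this form. An *additive code* is a subgroup $C\subseteq V^n$, and $C^\perp$ is its symplectic dual. Logarithms are binary.

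An encoder is a Clifford circuit whose inputs are logical qubits, ancillas and idle qubits. The last two kinds start in $|0\rangle$. When a label on the outputs is pulled back to the inputs, its $X$ components on the ancillas form its *syndrome*, and its symbols on the logical qubits form its *logical label*. Idle qubits are ignored.

Let $\mathcal N$ be a channel with a qubit input and a finite-dimensional output, used independently on each qubit. With $\pi$ the maximally mixed state and $\Phi$ a maximally entangled state, put
$$I_{\rm c}(\mathcal N)=H(\mathcal N(\pi))-H\big((\mathrm{id}\otimes\mathcal N)(\Phi)\big).$$
A *Pauli channel* applies $P_E$ for a random $E\in V$, and may give the receiver a finite-valued classical variable $S$ correlated with $E$. Then $I_{\rm c}=1-H(E|S)$, which is the hashing bound. Depolarizing, dephasing and erasure channels are examples.

### B. Component Encoders

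As for the serially concatenated codes of [2], the compact graph has an outer and an inner factor node, joined by an interleaved edge.

The outer encoder is a Clifford circuit on $B$ qubits whose first $r$ inputs are ancillas. Its output labels with zero syndrome form an additive code $C_r$, with $|C_r|=2^{2B-r}$ and $C_r^\perp\subseteq C_r$.

The inner factor node is a 16-state trellis. A *path* is given by two binary sequences $\alpha,\beta$. Its input and output symbols in section $j$ are
$$u_j=(\alpha_j+\alpha_{j-1}+\alpha_{j-2},\ \beta_j+\beta_{j-2}),\qquad v_j=(\alpha_j+\alpha_{j-2},\ \beta_j+\beta_{j-1}+\beta_{j-2}).\tag{1}$$
In octal notation, the $X$ components are filtered by $5/7$ and the $Z$ components by $7/5$. The state before section $j$ is the pair of symbols $(\alpha_{j-1},\beta_{j-2})$, $(\alpha_{j-2},\beta_{j-1})$.

Regard these two symbols as labels of two memory qubits. Then (1) is the action of a CNOT from the first memory qubit to the data qubit, a CNOT from the data qubit to the second memory qubit, and a swap of the memory qubits. We use two properties.

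**(P1)** A path is determined by its initial state and $u$, and also by its final state and $v$. The tuples (initial state, $u$, final state, $v$) form a self-dual additive code.

This holds because the tuples are the graph of a symplectic bijection.

**(P2)** If a path on sections $-2\ell,\dots,2\ell$ has $u_0$ as its only nonzero input, then $v$ has weight at least $\ell$.

Indeed, one of the two states adjacent to section $0$ is nonzero. Under zero input, all states on that side are then nonzero. Also $u_j=0$ gives $v_j=(\alpha_{j-1},\beta_{j-1})$, so two consecutive zero outputs on that side would enclose a zero state.

We realize the inner encoder on $N$ qubits without memory qubits. Let $D$ be the $N\times N$ delay matrix and
$$\Gamma=(1+D^2)(1+D+D^2)^{-1}=(1+D^2)(1+D)(1+D^3)^{-1}.$$
Each $(1+D^j)^{-1}$ consists of $j$ interleaved running sums. It can be computed in place with at most $2N$ CNOTs in depth $O(\log N)$ [22], and so can its inverse. The resulting circuit applies $\Gamma$ to $X$ components and $\Gamma^{-\top}$ to $Z$ components. Its input and output labels are the path (1) with $\alpha_{-1}=\alpha_0=0$ and $\beta_{N-1}=\beta_N=0$.

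### C. The Coupled Ensemble

The parameters are a redundancy $\sigma\in(0,1]$, a coupling memory $m$, a coupling length $L$, a block size $N$ and a seed length $k$. All random choices below are independent.

1. At each time $t\in\{1,\dots,L\}$ there are $N/B$ outer blocks, with $N$ output wires in total. Each block draws $r\in\{\lfloor\sigma B\rfloor,\lceil\sigma B\rceil\}$ with mean $\sigma B$.
2. At each other time $t\in\{1-m,\dots,L+m\}$ there are $N$ *seeds*. A seed is a Bell pair that the sender prepares from two ancillas. One half is a wire. The other half is encoded, with $k-1$ further ancillas, by a uniformly random Clifford operator on $k$ qubits.
3. The wires of time $t$ are split uniformly at random into $m+1$ equal groups, and group $j\in\{0,\dots,m\}$ goes to time $t+j$. At each time in $\{1,\dots,L+m\}$, the $N$ arriving wires are permuted uniformly and enter an inner encoder. Seeds sent to any other time are omitted.
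4. The outputs of the inner encoders and the encoded halves of the seeds are transmitted. A uniformly random single-qubit Clifford gate acts on every wire and on every transmitted qubit.

The code length is $n=(L+m)N+kmN$. In Section V-B we declare some outer blocks *active*, according to the interleavers only. The remaining $B-r$ inputs of an active block are logical qubits. In the other blocks they are idle.

### D. The Turbo Decoder

On a Pauli channel, the receiver runs the encoder backwards and measures the ancillas. The error labels then form a path in each trellis, and lie in a known coset at each outer block and each seed. The decoder applies the sum-product rule to these constraints.

Seed messages are computed once, and the outer blocks start with uniform messages. One iteration updates all trellises and then all outer blocks. Each trellis is cut into segments of $W$ sections. The messages of a segment are computed by the BCJR algorithm on the *window* formed by that segment and its two neighbors, with uniform boundary states. An iteration takes $O(n)$ arithmetic operations.

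Finally, each output label of an active block is estimated from the last message that the block sent on that wire, with ties broken at random. These estimates determine the Pauli correction.

## III. Density Evolution and Transfer Functions

### A. Messages as Channels

To treat all channels $\mathcal N$ at once, we describe a message by a channel with input in $V$ and a quantum output.

**Definition 1.** A *message channel* is a family $a=(a_x)_{x\in V}$ of finite-dimensional density matrices. It is *symmetric* if every translation of $V$ is realized by a unitary on the output, and *isotropic* if every permutation of $V$ is. We write $a\preceq a'$ if a quantum operation maps $a_x$ to $a'_x$ for all $x$, and we identify channels that are related in both directions.

The perfect channel is $\mathbf 0$ and the useless channel is $\mathbf 1$, so $\mathbf 0\preceq a\preceq\mathbf 1$. In a convex combination, the receiver is told which channel was used. The *twirl* of a channel applies a uniformly random invertible linear map to the input and reveals that map. It models the random single-qubit gates, and it makes a symmetric channel isotropic. Unless stated otherwise, message channels are isotropic.

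Let $X$ be a uniform input and $Y$ the output. We use three parameters:

- the entropy $H(a)=H(X|Y)$;
- the least error probability $p(a)$ in guessing $X$;
- the bias $\theta(a)=\|\hat a_y\|_1$ for any $y\ne0$, where $\hat a_y=\frac14\sum_x(-1)^{[x,y]}a_x$.

All three are affine under convex combinations. Along $\preceq$, the first two increase and the third decreases. They satisfy
$$p\le-\log(1-p)\le H\le4\sqrt p,\qquad 2-5\theta\le H\le2\sqrt{1-\theta^2}.\tag{2}$$
The first chain follows from the min-entropy bound and Fano's inequality. Each bit $[X,y]$ can be guessed with error $(1-\theta)/2$, and Fano's inequality for two such bits gives the last bound. Fourier inversion gives $\|a_x-\hat a_0\|_1\le3\theta$ and $1-p\le(1+3\theta)/4$, from which the remaining bound follows.

By applying a random symmetry before a measurement and undoing it afterwards, we may assume that its error probability does not depend on the input. In particular, if $p(a)\le q\le3/4$, then $a$ can be degraded to the classical 4-ary symmetric channel with error probability $q$.

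The physical channel enters through the dense-coding channel $x\mapsto(\mathrm{id}\otimes\mathcal N)(P_x\Phi P_x^\dagger)$. It is symmetric because $P_x$ can be moved to the reference qubit. Its average output is $\pi\otimes\mathcal N(\pi)$, so its twirl $c$ satisfies
$$H(c)=1-I_{\rm c}(\mathcal N).\tag{3}$$
For a Pauli channel, $c$ is the twirl of the classical channel $x\mapsto(x+E,S)$.

Let $\langle a,b\rangle$ be the conditional entropy of $X$ given one output of $a$ and one of $b$. We extend it bilinearly to differences of channels. Note that $\langle a,\mathbf 0\rangle=0$ and $\langle a,\mathbf 1\rangle=H(a)$.

**Lemma 1.**

(a) If $a\preceq a'$ and $b\preceq b'$, then $0\le\langle a'-a,b'-b\rangle\le H(b')-H(b)$.

(b) $\langle a,b\rangle\ge(p(a)p(b)/18)^2$.

(c) For every $\zeta>0$ there is $\omega(\zeta)>0$ such that $H(a)\ge\zeta$ and $\theta(b)\ge\zeta$ imply $H(a)-\langle a,b\rangle\ge\omega(\zeta)$.

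*Proof.* (a) Dilate the two degradations to isometries $Y_a\to Y_{a'}E_a$ and $Y_b\to Y_{b'}E_b$. Given $X$, the two outputs are in a product state. The chain rule then gives
$$\langle a'-a,b'-b\rangle=I(E_a;E_b\,|\,Y_{a'}Y_{b'}),$$
which is nonnegative by strong subadditivity. Applying this to $\mathbf 0\preceq a$ and to $a'\preceq\mathbf 1$ gives the upper bound.

(b) The fidelity $\phi(a)=\|\sqrt{a_x}\sqrt{a_{x'}}\|_1$ is the same for all $x\ne x'$. The Barnum–Knill bound [23] gives $p(a)\le3\phi(a)$. Fix $y\neq0$ and reveal the unordered pair $\{X,X+y\}$. The two remaining joint output states have fidelity $\phi=\phi(a)\phi(b)$. Any test between them has error at least $(1-\sqrt{1-\phi^2})/2\ge\phi^2/4$, and the conditional entropy is at least the least error.

(c) Let $b^j$ consist of $j$ independent outputs of $b$. Majority votes on the two bits of $X$ give $H(b^j)\le\zeta/2$ for some $j$ depending only on $\zeta$. By (a), each output of $b$ added to that of $a$ lowers the entropy by at most as much as the first one. Hence
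$$j\,\big(H(a)-\langle a,b\rangle\big)\ge H(a)-\langle a,b^j\rangle\ge\zeta/2.\qquad∎$$

We also need Hayashi's random coding bound [24], in a form that is uniform in the output dimension.

**Lemma 2.** Let $0<\epsilon\le1$. Let $C\subseteq V^n$ be a random additive code with $\Pr(x\in C)\le\mu:=2^{-n(H(a)+\epsilon)}$ for every $x\ne0$. A uniform word of $C$ sent over $a$ can be recovered with average error probability at most $4e^{-n\epsilon^2/100}$.

*Proof.* Put $\tau=4\hat a_0$. Let $A_x$ be the output state of $x\in V^n$, and let $\Pi_x$ project onto the positive part of $A_x-\mu\tau^{\otimes n}$. By symmetry and the Hayashi–Nagaoka inequality [25], the square-root measurement of $(\Pi_x)_{x\in C}$ has average error at most
$$2\operatorname{tr}A_0(1-\Pi_0)+4\mu\sum_x\operatorname{tr}A_0\Pi_x\le4\big[\operatorname{tr}A_0(1-\Pi_0)+\mu\operatorname{tr}\tau^{\otimes n}\Pi_0\big].$$
By the quantum Chernoff inequality [26], this is at most $4\mu^s(\operatorname{tr}a_0^{1-s}\tau^s)^n$ for $0<s<1$.

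Let $(\lambda_i,|i\rangle)$ and $(\tau_j,|j'\rangle)$ be the eigenpairs of $a_0$ and $\tau$. Let $Z=\ln(\tau_j/\lambda_i)$ with probability $\lambda_i|\langle i|j'\rangle|^2$. Then $\mathbb EZ=H(a)\ln2$ and $\mathbb Ee^Z\le4$. Since $a_0\le\tau$, also $\mathbb Ee^{-Z}=\operatorname{tr}a_0^2\tau^{-1}\le1$. For $s\le1/2$ we have $e^{sZ}\le1+sZ+2s^2e^{|Z|}$, so
$$\operatorname{tr}a_0^{1-s}\tau^s=\mathbb Ee^{sZ}\le\exp\big(sH(a)\ln2+10s^2\big).$$
Take $s=\epsilon\ln2/20$. ∎

**Definition 2.** A *component* is an additive code with $M$ distinguished coordinates, called ports, each of which takes all four values. The other coordinates are observed through fixed channels. Send a uniform codeword $X$ and observe every port through $b$.

The *entropy function* is $F(b)=\frac1MH(X\mid\text{all outputs})$. The *extrinsic channel* of port $j$ is the symmetric channel from $X_j$ to all outputs except that of port $j$. The *transfer function* $f(b)$ is the average over the ports of the twirled extrinsic channels.

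**Lemma 3.** If $b\preceq b'$, then $f(b)\preceq f(b')$ and
$$\langle f(b),b'-b\rangle\le F(b')-F(b)\le\langle f(b'),b'-b\rangle .$$

*Proof.* For the first claim, degrade each port output. For the second, replace $b$ by $b'$ one port at a time. In $H(X|Y)=H(X_j|Y)+H(X|X_j,Y)$, the last term does not depend on the channel of port $j$. The change at port $j$ is therefore $\langle a^{(j)},b'-b\rangle$, where $a^{(j)}$ is the current extrinsic channel. Twirling $a^{(j)}$ leaves this value unchanged, because $b$ and $b'$ are isotropic. Moreover, $a^{(j)}$ lies between the extrinsic channels of port $j$ for $b$ and for $b'$. Apply Lemma 1(a) and average over $j$. ∎

Suppose coordinate $l$ of a component $C$ is observed through $b^{(l)}$. Fourier inversion shows that the extrinsic channel $a$ of port $j$ satisfies
$$\hat a_y=\mathbb E\Big[(-1)^{[X_j,y]}\bigotimes_{l\ne j}b^{(l)}_{X_l}\Big]=\sum_{z\in C^\perp,\ z_j=y}\ \bigotimes_{l\ne j}\hat b^{(l)}_{z_l}.\tag{4}$$

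### B. The Inner Encoder

From now on, $f$ and $F$ belong to the paths of length $M$. The inputs are the ports, the outputs are observed through $c$, and the states are not observed. The length $M$ is used only in the analysis. By (P1),
$$F(\mathbf 0)\le4/M,\qquad F(\mathbf 1)\le H(c)+4/M.\tag{5}$$
The decoder has the transfer function $f_W$, obtained by averaging over the middle $W$ ports of paths of length $3W$. A uniform path restricts to a uniform path on any subinterval. Hence $f_W(b)\preceq f(b)$ whenever $W\ge M$.

The two parts of the next lemma are quantitative forms of "recursive" and "catastrophic".

**Lemma 4.** Let $H(c)\le1$ and $W\ge4$.

(a) Let $p(b)\le q$. Then $p(f(b))\le100\sqrt q$ if $q\ge1/M$, and $p(f_W(b))\le100\sqrt q$ if $q\ge2^{-W/20}$.

(b) If $H(c)\ge\delta>0$, then $\theta(f(b))$ and $\theta(f_W(b))$ are at most $K_1\sqrt{\theta(b)}$, where $K_1$ depends only on $\delta$.

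*Proof.* (a) We may assume $q<1$. By (2), $p(c)\le1/2$. So $c$ can be degraded to the 4-ary symmetric channel with error $1/2$, whose Bhattacharyya parameter is $1/\sqrt3+1/3<0.92$.

Consider a port with $2\ell$ sections on each side. Guess the $4\ell$ other inputs in this range, and choose the most likely path that agrees with the guesses. If the guesses are correct, there are $16\cdot3$ candidates with a wrong value at the port. By (P2), each differs from the true path in at least $\ell$ outputs. The error probability is thus at most $4\ell q+48(0.92)^\ell$.

Take $\ell=\lceil5\log(1/q)\rceil$. Then $(0.92)^\ell\le\sqrt q$ and $4\ell q\le26\sqrt q$. For $f$, the ports without enough sections form a fraction at most $4\ell/M\le4\ell q$. For $f_W$ there are none, since $2\ell\le W$.

(b) Fix a port and $\ell\ge1$. Its extrinsic channel can only improve if we extend the path where necessary and reveal the two states that bound the $4\ell+1$ sections centered at the port. Everything beyond these states is then irrelevant.

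Replace the output states of the other $4\ell$ ports by $\hat b_0$. This changes (4) by at most $12\ell\,\theta(b)$ in trace norm. By (P1), the terms that remain in (4) are indexed by the 16 paths whose only nonzero input is $y$, at the given port. By (P2),
$$\|\hat a_y\|_1\le12\ell\,\theta(b)+16\,\theta(c)^\ell .$$
By (2), $\theta(c)\le\theta_0:=\sqrt{1-\delta^2/4}$. Take $\ell=\lceil\theta(b)^{-1/2}\rceil$, or let $\ell\to\infty$ if $\theta(b)=0$. Since $\ell\theta_0^\ell\le1/(1-\theta_0)$, the claim holds with $K_1=24+16/(1-\theta_0)$. ∎

### C. The Outer Encoder

Let $g$ and $G$ be the transfer and entropy functions of $C_r$, with all $B$ coordinates as ports, averaged over $r$. Lemma 3 holds for them by linearity, and $G(\mathbf 1)=2-\sigma$.

**Lemma 5.** For every $\delta\in(0,1)$ there is $\rho>0$ with the following property. For every $\nu>0$ there is an outer encoder such that, for all $\sigma\in[\delta,1]$ and all $a$:

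(a) $p(g(a))\le p(a)^6$ if $p(a)\le\rho$, and $\theta(g(a))\le\theta(a)^6$ if $\theta(a)\le\rho$;

(b) $H(a)-\sigma\le G(a)\le\max\{H(a)-\sigma,0\}+\nu$.

*Proof.* For a uniformly random Clifford operator, a nonzero label lies in $C_r$ with probability at most $2^{-r}$. By Markov's inequality and a union bound, some operator satisfies
$$\#\{x\in C_r\text{ of weight }w\}\le2B^2\,2^{-r}\binom Bw3^w\qquad(1\le r,w\le B).\tag{6}$$
Choose $\kappa>0$, depending only on $\delta$, such that $\binom Bw3^w\le2^{\delta B/4}$ for $w\le\kappa B$. For large $B$ and $r\ge\delta B/2$, (6) shows that $C_r$, and hence $C_r^\perp$, has minimum weight at least $d=\lceil\kappa B\rceil$. In particular, every port takes all four values.

(a) Guess the other $B-1$ symbols and decode to a nearest codeword. Failure requires at least $(d-1)/2$ wrong guesses, so $p(g(a))\le2^Bp(a)^{(d-1)/2}$. From (4) and $|C_r^\perp|\le2^B$ we get $\theta(g(a))\le2^B\theta(a)^{d-1}$. Put $\rho=2^{-6/\kappa}$. For large $B$ and all $q\le\rho$,
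$$2^Bq^{(d-1)/2}\le2^Bq^{\kappa B/3}\le q^{\kappa B/6}\le q^6 .$$

(b) The lower bound follows from $I(X;Y)\le B(2-H(a))$. For the upper bound we argue as in [27]. Permute the coordinates of $C_r$ at random and apply a random invertible linear map to each. This does not change the conditional entropy. By (6), the new code contains any given nonzero word with probability at most $2B^22^{-r}$.

Now reveal $r'$ random binary parities of the codeword, where $r'\ge0$ is the least integer with $2B^22^{-r-r'}\le2^{-B(H(a)+\epsilon)}$. By symmetry, all cosets of the resulting subcode have the same conditional entropy. Lemma 2 and Fano's inequality give
$$H(X|Y)\le r'+1+8Be^{-B\epsilon^2/100}.$$
Take $\epsilon=\min\{\nu/2,1\}$ and $B$ large. None of these choices depends on $a$ or $\sigma$. ∎

## IV. Single System Potential

The uncoupled DE map is $T=g\circ f$.

**Definition 3.** The *potential function* is
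$$U(b)=\langle f(b),b\rangle-F(b)-G(f(b)).$$
A channel $b$ is a *$\xi$-fixed point* if $|p(T(b))-p(b)|\le\xi$ and $|\theta(T(b))-\theta(b)|\le\xi$.

**Example 1.** Let $\delta\le H(c)\le1$. Lemmas 4(b) and 5(a) give $f(\mathbf 1)=f_W(\mathbf 1)=g(\mathbf 1)=\mathbf 1$. The uncoupled decoder therefore never leaves its initial state. By (5), the potential of this fixed point is at least $\sigma-H(c)-4/M$. Up to the last term, this is the gap between the rate $1-\sigma$ and the hashing bound.

We now fix the outer encoder. Given $\delta$, choose $\eta\in(0,1/4]$ such that
$$\max\{100,K_1\}\sqrt q\le q^{1/3}\le\rho\qquad\text{for all }q\le2\eta.\tag{7}$$
Then put
$$\gamma=(\eta^2/18)^2,\qquad s=(\gamma/80)^4,\qquad\Delta_0=s\gamma/6,\qquad\nu=\Delta_0\min\{1/2,\ \omega(\eta)/5\},$$
and take the outer encoder of Lemma 5 for this $\nu$. All of these depend on $\delta$ alone.

**Proposition 1.** Let $\delta\le h<\sigma\le1$ and $H(c)=h$. Put $\Delta=\min\{\Delta_0,(\sigma-h)/2\}$ and $M=\lceil8/\Delta\rceil$. There is $\xi>0$, depending only on $\delta$ and $\Delta$, such that every $\xi$-fixed point $b$ satisfies
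$$p(b)\le\eta\qquad\text{or}\qquad U(b)\ge\Delta .$$

*Proof.* Choose $\xi\le\eta/2$ with $5(2\xi+K_1\sqrt{2\xi})\le\Delta/2$. Suppose $p(b)>\eta$, and let $a=f(b)$. Then $p(g(a))>\eta/2$, so $p(a)>\eta$ by Lemma 5(a). Lemma 1(b) gives $\langle a,b\rangle\ge\gamma$.

Let $b'=sb+(1-s)\mathbf 0$. Since $p(b')\le s$ and $1/M\le s$, Lemma 4(a) and (2) give $H(f(b'))\le40s^{1/4}=\gamma/2$. Apply Lemma 3 to $\mathbf 0\preceq b'$ and to $b'\preceq b$, and use (5):
$$F(b)\le4/M+s\gamma/2+(1-s)\langle a,b\rangle .$$
It follows that
$$U(b)\ge s\gamma/2-4/M-G(a)\ge2\Delta_0-G(a).$$
This proves the claim if $G(a)\le\Delta_0$.

Suppose now that $G(a)>\Delta_0$. We show that $b$ is then close to the fixed point of Example 1. Lemma 5(b) gives $H(a)\ge\sigma+\Delta_0/2$. Put $s'=\Delta_0/4$ and $a'=(1-s')a+s'\mathbf 0$, so that $H(a')\ge\sigma$. By Lemmas 3 and 5(b),
$$s'\langle a,g(a)\rangle\ge G(a)-G(a')\ge s'H(a)-\nu .$$
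Thus $H(a)-\langle a,g(a)\rangle\le\nu/s'<\omega(\eta)$. Since $H(a)\ge p(a)>\eta$, Lemma 1(c) forces $\theta(g(a))<\eta$. Hence $\theta(b)\le2\eta$.

In this range, Lemmas 4(b) and 5(a) and (7) give $\theta(T(b))\le\theta(b)^2\le\theta(b)/2$. As $b$ is a $\xi$-fixed point, we obtain $\theta(b)\le2\xi$ and $\theta(a)\le K_1\sqrt{2\xi}$. Lemma 1(a), applied to $a\preceq\mathbf 1$ and $b\preceq\mathbf 1$, and (2) now yield
$$\langle a,b\rangle\ge H(a)+H(b)-2\ge2-\Delta/2 .$$
Finally, $F(b)\le h+4/M$ and $G(a)\le2-\sigma$. Therefore $U(b)\ge\sigma-h-\Delta\ge\Delta$. ∎

## V. Coupled System and Threshold Saturation

Keep $h,\sigma,\Delta,M,\xi$ as in Proposition 1, and set $m=\lceil4/\Delta\rceil$. The coupled recursion is
$$\bar b_t=\frac1{m+1}\sum_{j=0}^mb^{(i)}_{t-j},\qquad\bar a_t=\frac1{m+1}\sum_{j=0}^mf(\bar b_{t+j}),\qquad b_t^{(i+1)}=g(\bar a_t).\tag{8}$$
We first study it with a perfect boundary.

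**Theorem 1.** Let $H(c)=h$. Hold $b_t^{(i)}=\mathbf 0$ for $t\le0$. For $t\ge1$, start from $b_t^{(0)}=\mathbf 1$ and apply (8). There is an integer $A$, depending only on $\delta$ and $\Delta$, such that for every $t_0\ge1$,
$$p(b_t^{(i)})\le\eta\qquad\text{for all }t\le t_0\text{ and }i\ge At_0 .$$

*Proof.* We find a $\xi$-fixed point in the profile and show that its potential is less than $\Delta$.

By induction, $b_t^{(i)}$ increases with $t$ and decreases with $i$ in the order $\preceq$. Let $\Theta=H+p+(1-\theta)$. It takes values in $[0,4]$, and each of its three terms increases along $\preceq$. Put
$$\epsilon=\min\{\xi/2,\Delta/7\},\qquad Q=\lceil4/\epsilon\rceil,\qquad t_1=t_0+2mQ .$$
By the pigeonhole principle there is $i<Qt_1$ such that, writing $b_t=b_t^{(i)}$ and $b_t^+=b_t^{(i+1)}$,
$$\sum_{t=1}^{t_1}\big(\Theta(b_t)-\Theta(b_t^+)\big)\le\epsilon.\tag{9}$$
In the same way, there is $\tau$ with $t_0+m\le\tau\le t_1-m$ and $\Theta(b_{\tau+m})-\Theta(b_{\tau-m})\le\epsilon$. Hence
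$$\Theta(b_{\tau+m})-\Theta(b^+_{\tau-m})\le2\epsilon.\tag{10}$$
By monotonicity, both $b_\tau$ and $T(b_\tau)$ lie between $b^+_{\tau-m}$ and $b_{\tau+m}$. So $b_\tau$ is a $\xi$-fixed point.

Now truncate the profile by putting $b_t^*=b_{\min\{t,\tau\}}$, and compute $\bar b_t$ and $\bar a_t$ from $b^*$ as in (8). Write $\nabla z_t=z_t-z_{t-1}$. All three sequences are increasing, and are constant far to the left and far to the right. Their right limits are $b_\tau$, $b_\tau$ and $f(b_\tau)$. Lemma 3 and $F,G\ge0$ give
$$F(b_\tau)\ge\sum_t\langle f(\bar b_{t-1}),\nabla\bar b_t\rangle=\sum_t\langle\bar a_{t-1},\nabla b_t^*\rangle,\qquad G(f(b_\tau))\ge\sum_t\langle\nabla\bar a_t,g(\bar a_{t-1})\rangle .$$
Telescoping $\langle\bar a_t,b_t^*\rangle$ gives
$$\langle f(b_\tau),b_\tau\rangle=\sum_t\Big(\langle\nabla\bar a_t,b^*_{t-1}\rangle+\langle\bar a_{t-1},\nabla b_t^*\rangle+\langle\nabla\bar a_t,\nabla b_t^*\rangle\Big).$$
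Subtracting, we get
$$U(b_\tau)\le\sum_t\langle\nabla\bar a_t,\nabla b_t^*\rangle+\sum_t\langle\nabla\bar a_{t+1},\,b_t^*-g(\bar a_t)\rangle.\tag{11}$$

We bound both sums with Lemma 1(a). Since $(m+1)\nabla\bar a_t=f(\bar b_{t+m})-f(\bar b_{t-1})$, the first sum is at most $H(b_\tau)/(m+1)\le\Delta/2$. The second sum has three ranges.

- For $t\le0$ we have $b_t^*=\mathbf 0$, so the terms are nonpositive.
- For $1\le t\le\tau-m$ we have $g(\bar a_t)=b_t^+$. Each term is at most $H(b_t)-H(b_t^+)$, and by (9) their total is at most $\epsilon$.
- For $t>\tau-m$ we have $b_t^*\preceq b_\tau$ and $g(\bar a_t)\succeq b^+_{\tau-m}$. Each term is at most $\langle\nabla\bar a_{t+1},b_\tau-b^+_{\tau-m}\rangle$. These bounds telescope to at most $H(b_\tau)-H(b^+_{\tau-m})$, which is at most $2\epsilon$ by (10).

Thus $U(b_\tau)\le\Delta/2+3\epsilon<\Delta$, and Proposition 1 gives $p(b_\tau)\le\eta$. By monotonicity, the theorem holds with $A=Q(1+2mQ)$. ∎

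### A. Noisy Seeds

The DE of the SC-QTC ensemble is (8) for $1\le t\le L$, with $f_W$ in place of $f$, started from $\mathbf 1$. At all other times, $b_t^{(i)}$ is the twirled extrinsic channel $b_{\rm seed}$ of a seed, averaged over its random encoder.

**Proposition 2.** There are integers $k,A_1,W_0$, depending only on $\delta,h,\sigma$, with the following property. Let $H(c)\le h$, $W\ge W_0$ and $J=\lceil\log W\rceil$. After $i=A_1L+J$ iterations, the DE of the ensemble satisfies
$$p(b_t^{(i)})\le2^{-W/20}\qquad\text{for }mJ<t\le L-mJ .$$

*Proof.* The channels $b_t^{(i)}$ again decrease with $i$. For $1\le t\le L$ and $2^{-W/20}\le q\le2\eta$, Lemmas 4(a) and 5(a) and (7) give
$$\max_{|t'-t|\le m}p(b_{t'}^{(i)})\le q\quad\Longrightarrow\quad p(b_t^{(i+1)})\le q^2.\tag{12}$$

Choose $J_0$ so large that $t_0=1+mJ_0$ and $p_0=(2\eta)^{2^{J_0}}$ satisfy
$$p_0(BM)^{At_0}\le\eta.\tag{13}$$
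This is possible because $p_0$ decays doubly exponentially in $J_0$. Take $W_0\ge\max\{M,4\}$ with $2^{-W_0/20}\le p_0$.

In a seed with zero syndrome, the $k$ transmitted labels determine the label of the wire. They range over a random additive code that contains a given nonzero word with probability at most $2^{-(k-1)}$. Since $h<1$, Lemma 2 gives a length $k$ for which $p(b_{\rm seed})\le p_0$ whenever $H(c)\le h$.

Write $b\preceq_\epsilon b'$ if a quantum operation maps every $b_x$ to within trace distance $\epsilon$ of $b'_x$. This relation is preserved by convex combinations. Applying the operation at every port shows that $f$ multiplies $\epsilon$ by at most $M$, and $g$ by at most $B$. Moreover, $p(b)\le\epsilon$ implies $b\preceq_\epsilon\mathbf 0$, and $b\preceq_\epsilon b'$ implies $p(b)\le p(b')+\epsilon$.

Degrade $c$, by mixing it with $\mathbf 1$, to a channel of entropy exactly $h$. Let $\tilde b_t^{(j)}$ be the recursion of Theorem 1 for the degraded channel. Suppose that, for some $i$ and some $0\le\tau<L$, we have $p(b_t^{(i)})\le p_0$ for all $t\le\tau$. This holds for $i=\tau=0$. Using $f_W\preceq f$, induction on $j$ gives
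$$b_{\tau+t}^{(i+j)}\preceq_{p_0(BM)^j}\tilde b_t^{(j)}\qquad\text{for all }t .$$
For $t\le0$ and for $\tau+t>L$, the relation holds because the error probability there remains at most $p_0$.

By Theorem 1 and (13), after $At_0$ further iterations all times up to $\tau+t_0$ have error probability at most $2\eta$. Applying (12) $J_0$ times then gives error probability at most $p_0$ at all times up to $\tau+1$. So the decoded region grows by one time slot in every $A_1=At_0+J_0$ iterations.

After $A_1L$ iterations, every error probability is at most $2\eta\le1/2$. Apply (12) $J$ more times, replacing $q$ by $\max\{q^2,2^{-W/20}\}$ and giving up $m$ time slots at each end in each step. Since $2^J\ge W$, the claim follows. ∎

### B. Quantum Turbo Codes of Finite Length

**Theorem 2.** For every $\delta\in(0,1)$ there are an outer encoder and a constant $K$ with the following property. Let $\delta\le h<1$ and $0<R<1-h$. There is a sequence of SC-QTC ensembles, with this outer encoder, the inner encoder (1) and lengths $n\to\infty$, such that for all large $n$:

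1. Every encoder acts only on the $n$ transmitted qubits. It has at most $Kn$ one- and two-qubit Clifford gates and depth at most $K\log n$, with no geometric constraint on the gates.
2. On every Pauli channel with $H(E|S)\le h$, the turbo decoder with $O(\log\log n)$ iterations has average block error probability at most $2^{-(\log n)^2}$.
3. With probability tending to one, the rate is at least $R$ and the minimum distance is at least $(\log n)^2$.
4. On every qubit-input channel with $I_{\rm c}(\mathcal N)\ge1-h$, there are decoders whose average entanglement infidelity is at most $2^{-(\log n)^2}$.

Averages are over the ensemble. The ensembles and the number of iterations depend on $\delta,h,R$ but not on the channel. The decoders know the channel.

Because $K$ does not depend on $R$, we may let $R$ increase slowly with $n$. Every channel with $0<I_{\rm c}(\mathcal N)<1$ therefore has a single sequence of reliable codes with linear-size encoders whose rates approach $I_{\rm c}(\mathcal N)$.

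*Proof.* Put $\sigma=(h+1-R)/2$, and take $m,k,A_1$ as above. Fix an integer $L_0$ with $(1-\sigma)(1-2m/L_0)>R$. Let
$$W=\lceil\log N\rceil^3,\qquad J=\lceil\log W\rceil,\qquad L=L_0J,\qquad i_{\max}=A_1L+J,$$
where $N\to\infty$ through multiples of $(m+1)BW$. Every sufficiently large dyadic interval contains such an $N$. Then $n=O(N\log\log N)$ and $i_{\max}=O(\log\log n)$.

*Encoding.* Each outer block takes $O(B^2)$ gates, and each inner encoder takes at most $6N$ gates in depth $O(\log N)$. The single-qubit gates and the interleavers take $O(n)$ gates in constant depth, since a permutation is a product of two layers of swaps. The seeds take $O(k^2mN)=o(n)$ gates in constant depth. This proves part 1.

*Computation trees.* Unroll the decoder around an outer block for $i_{\max}$ iterations. The result consists of outer blocks, seeds and windows, joined by at most
$$Q=(3WB)^{i_{\max}+1}=2^{O((\log\log N)^2)}$$
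wires. Call the block *regular* if all these blocks and seeds are distinct, and all these windows are complete and pairwise disjoint. Call it *active* if it is regular and its time satisfies $mJ<t\le L-mJ$.

Reveal the wires one at a time. The far end of a wire is specified by one of $m+1$ offsets and one of $N$ places. Given the earlier wires, each choice has probability at most
$$\frac{(1-Q/N)^{-2}}{(m+1)N}.$$
At each step, only $O(QW)$ choices violate regularity. So a block is irregular with probability $O(Q^2W/N)=o(1)$.

Compare this with the *tree model*, in which the choices are independent and uniform and each step creates a new block, seed or complete window. For large $N$, every regular outcome is at most $(1-Q/N)^{-2Q}\le2$ times as likely in the ensemble as in the tree model. The single-qubit gates, the values of $r$ and the seed encoders have the same law in both.

Every port takes all four values equally often. A uniform word of the tree code therefore restricts to a uniform word of each component, and subtrees are conditionally independent given their root labels. By induction on the depth, the tree model follows the DE of Section V-A exactly.

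For an output wire $j$ of an active block, let $\epsilon_j$ be the least error probability in guessing its label from the dense-coding outputs in the tree behind the other $B-1$ wires. By symmetry, this error probability can be attained for every word of the tree code. Proposition 2 gives
$$\mathbb E\sum_j\epsilon_j\le2n\,2^{-W/20},\tag{14}$$
where the sum runs over the output wires of all active blocks.

*Pauli channels.* Translate all labels by the true error labels. The cosets become the additive codes themselves. The priors become the likelihoods produced by sending the zero word over $x\mapsto(x+E,S)$. On a regular block, the sum-product rule computes the exact posteriors of the tree, so its decision on wire $j$ is wrong with probability $\epsilon_j$. If all decisions are correct, the logical state is restored exactly. Part 2 follows from (14).

*Rate and distance.* The fraction of irregular blocks tends to zero in probability, and $n/(LN)\to1$. By the law of large numbers, the rate tends in probability to $(1-\sigma)(1-2m/L_0)>R$.

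Fix a depolarizing channel with error probability $q>0$ and entropy at most $h$. By (14) and Markov's inequality, with probability tending to one the code has block error probability at most $2^{-W/40}$ on this channel.

Suppose that $x$ has weight $d$, zero syndrome and a nonzero logical label. The errors $E$ and $E+x$ have the same syndrome and need different corrections. Each has probability at least $(q/3)^d$ times that of the other. The block error probability is therefore at least $\frac12(q/3)^d$. Hence $d=\Omega(W)$, which proves part 3.

*General channels.* Fix a code with $n_0$ logical qubits. Let $X$ be uniform among the labels with zero syndrome, let $\lambda$ be its logical label, and let $Y$ be the output when $X$ is sent over $n$ dense-coding channels. The output labels of the active blocks determine $\lambda$. Subadditivity and Fano's inequality give $H(\lambda|Y)\le\sum_j4\sqrt{\epsilon_j}$. By (14) and concavity,
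$$\mathbb E\,H(\lambda|Y)\le6n\,2^{-W/40}.\tag{15}$$

Apply the transpose of the encoder to the $n$ reference qubits in $Y$. The result is the state obtained by applying the pulled-back label of $X$ to halves of $n$ Bell pairs, and then encoding and transmitting these halves. The pulled-back label is uniform on the logical and idle qubits. On the ancillas it has zero $X$ components and uniform $Z$ components.

Average over everything except $\lambda$. Each idle qubit becomes maximally mixed and independent of its reference. Each ancilla becomes a uniform basis state whose value is recorded in its reference. Let $\mathcal M$ be the channel that encodes the logical qubits with these inputs, applies $\mathcal N^{\otimes n}$ and also outputs the recorded values. Then $\lambda\mapsto Y$ is equivalent to the dense-coding channel of $\mathcal M$. The calculation that gave (3) now gives
$$H(\lambda|Y)=n_0-I_{\rm c}(\mathcal M).$$

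Schumacher and Westmoreland [28] proved that if the coherent information is within $\epsilon$ of the input entropy, then some recovery operation has entanglement infidelity at most $2\sqrt\epsilon$. By (15), the channel $\mathcal M$ can thus be corrected with average infidelity at most $2\sqrt{6n}\,2^{-W/80}$.

It remains to pass to ancillas and idle qubits in $|0\rangle$. The last layer of the encoder contains an independent uniform Pauli operator, which the receiver knows. Pulled back, it is a uniform Pauli operator on the inputs. It puts the ancillas and idle qubits into the random states used by $\mathcal M$. Its action on the logical qubits is undone after recovery, which leaves the entanglement fidelity unchanged. This proves part 4. ∎

## VI. Conclusions

We coupled a serially concatenated quantum code whose uncoupled turbo decoder cannot start. With noisy seeds prepared by the sender, the coupled code reaches the hashing bound under turbo decoding and has unbounded minimum distance. Its component encoders depend on a lower bound $\delta$ on the design entropy, and stay fixed as the gap closes.

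The outer encoder comes from an existence argument, and our constants are far from practical. The distance guarantee is only polylogarithmic. The rates we reach can be below the quantum capacity, which may exceed the hashing bound [29]. It remains open whether one pair of component encoders suffices for all rates in $(0,1)$, and whether these codes can be decoded efficiently up to the coherent information on non-Pauli channels.

## References

[1] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[2] S. Moloudi, M. Lentmaier and A. Graell i Amat, "Threshold saturation for spatially coupled turbo-like codes over the binary erasure channel," arXiv:1508.02196, 2015.

[3] A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, "A simple proof of threshold saturation for coupled scalar recursions," arXiv:1204.5703, 2012.

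[4] D. Poulin, J.-P. Tillich and H. Ollivier, "Quantum serial turbo codes," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] M. Houshmand and M. M. Wilde, "Recursive quantum convolutional encoders are catastrophic: A simple proof," arXiv:1209.0082, 2012.

[6] M. M. Wilde, M.-H. Hsieh and Z. Babar, "Entanglement-assisted quantum turbo codes," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] M. Abbara and J.-P. Tillich, "Quantum turbo codes with unbounded minimum distance and excellent error-reducing performance," in *Proc. IEEE Inf. Theory Workshop*, 2011. See also arXiv:1109.0215.

[8] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, "Mixed-state entanglement and quantum error correction," *Phys. Rev. A*, vol. 54, 1996.

[9] D. Maurice, J.-P. Tillich and I. Andriyanova, "A family of quantum codes with performances close to the hashing bound under iterative decoding," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

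[10] K. Kasai, "Spatially coupled MacKay-Neal/Hsu-Anastasopoulos CSS codes achieve the quantum-erasure hashing bound by seeded BP decoding," arXiv:2606.32001, 2026.

[11] J. M. Renes, D. Sutter, F. Dupuis and R. Renner, "Efficient quantum polar codes requiring no preshared entanglement," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] T. Mittal, S. Srivastava, M. Tulsiani and M. Wootters, "Random quantum LDPC codes approaching the Gilbert-Varshamov bound," arXiv:2610.02648, 2026.

[13] H. D. Pfister, O. Sprumont and G. Zémor, "Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels," arXiv:2611.14087, 2026.

[14] A. Wills, T.-C. Lin, R. Y. Zhang and M.-H. Hsieh, "Linear-time encodable and decodable quantum error-correcting codes," arXiv:2603.04543, 2026.

[15] R. Y. Zhang, "Linear-time encodable quantum codes near the CSS GV bound," arXiv:2610.01277, 2026.

[16] E. Druk and Y. Ishai, "Linear-time encodable codes meeting the Gilbert-Varshamov bound and their cryptographic applications," in *Proc. Innovations in Theoretical Computer Science*, 2014.

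[17] N. Obata, Y.-Y. Jian, K. Kasai and H. D. Pfister, "Spatially-coupled multi-edge type LDPC codes with bounded degrees that achieve capacity on the BEC under BP decoding," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

[18] K. Kasai, "Spatially coupled MacKay-Neal codes achieve capacity on BMS channels at fixed degrees," arXiv:2609.15526, 2026.

[19] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[20] S. Kudekar, T. Richardson and R. Urbanke, "Wave-like solutions of general one-dimensional spatially coupled systems," arXiv:1208.5273, 2012.

[21] M. Lentmaier, D. V. Truhachev, K. Sh. Zigangirov and D. J. Costello, Jr., "An analysis of the block error probability performance of iterative decoding," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[22] R. P. Brent and H. T. Kung, "A regular layout for parallel adders," *IEEE Trans. Comput.*, vol. C-31, 1982.

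[23] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, vol. 43, 2002.

[24] M. Hayashi, "Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding," *Phys. Rev. A*, vol. 76, 2007.

[25] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[26] K. M. R. Audenaert et al., "Discriminating states: The quantum Chernoff bound," *Phys. Rev. Lett.*, vol. 98, 2007.

[27] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[28] B. Schumacher and M. D. Westmoreland, "Approximate quantum error correction," *Quantum Inf. Process.*, vol. 1, 2002.

[29] D. P. DiVincenzo, P. W. Shor and J. A. Smolin, "Quantum-channel capacity of very noisy channels," *Phys. Rev. A*, vol. 57, 1998.
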